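# Convex Inequalities Without Qualification Conditions: Polynomial Dual Certificates of Nearly Optimal Degree

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ and $h$ be proper lower semicontinuous convex functions on locally convex spaces, with $F(0,\cdot)$ proper. Dinh, Goberna, López and Volle characterized the inequality

$$F(0,\cdot)\ge h(\cdot) \tag{$\star$}$$

by attaching a separate net of dual points to each affine minorant of $h$, with no rate of convergence. We show that the dual point can be chosen as a polynomial function of the minorant, with an error bound independent of $F$. Suppose that a family of minorants, restricted to a weakly compact convex set $Q$, has finite dimension $n$ and finite diameter $\Delta$. Then one polynomial map of degree at most $d$ certifies the whole family on $Q$ with error at most $c\,\Delta\,(n\log(2n)/d)^2$, where $c$ is an absolute constant. For $d\ge n\ge2$ this bound is optimal in the worst case, up to a factor of order $\log^2(2n)$. We apply the result to composite inequalities, to subdifferential calculus, and to DC programs on weakly compact sets.

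**Keywords** Convex inequalities · Farkas-type lemmas · Polynomial multipliers · Degree bounds · Subdifferential calculus · DC programming

**Mathematics Subject Classifications** Primary 90C46 · 90C48; Secondary 41A10 · 49N15 · 52A21

## 1 Introduction

Our subject is the dual description of $(\star)$. Here $U$ and $X$ are locally convex spaces, $F$ and $h$ are proper lower semicontinuous convex functions on $U\times X$ and $X$, and $F(0,\cdot)$ is proper. Using no constraint qualification (CQ) and no closedness condition (CC), Dinh, Goberna, López and Volle [7, Theorem 1] proved that $(\star)$ holds if and only if each $x^*\in\operatorname{dom}h^*$ admits a net $(u_i^*,x_i^*,\varepsilon_i)$ with

$$F^*(u_i^*,x_i^*)\le h^*(x^*)+\varepsilon_i,\qquad x_i^*\xrightarrow{w^*}x^*,\qquad \varepsilon_i\to0_+ . \tag{1.1}$$

This was extended in [8] to nonconvex functions satisfying a biconjugacy condition. Non-asymptotic forms under additional assumptions are given in [9], and related sequential conditions in reflexive Banach spaces in [12, 19]. In these results a new certificate is chosen for each $x^*$.

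We keep the hypotheses of [7] and strengthen the conclusion in three respects. First, a single net of polynomial maps serves all affine minorants of $h$, uniformly on bounded sets. Second, each map uses finitely many points of $\operatorname{epi}F^*$, combined with weights that do not depend on $F$. Third, the degree is controlled: for a bounded $n$-dimensional family of minorants, tested on a weakly compact convex set, degree $O(n\log(2n)/\sqrt\varepsilon)$ gives relative accuracy $\varepsilon\in(0,1]$. No symmetry or smoothness of the family is needed.

For $n\ge2$ and small $\varepsilon$, we also give an example that requires degree at least of order $n/\sqrt\varepsilon$. We do not know whether the logarithm can be removed.

Section 2 fixes the notation and lists the classical results we use. Section 3 contains the main construction, an unbiased polynomial estimator on an arbitrary finite-dimensional compact convex set. In Section 4 we derive the transcription of $(\star)$ and the lower bound. Sections 5, 6 and 7 treat, in turn, the inequality $f+g+k\circ\mathcal H\ge h$, the subdifferential of its left-hand side, and DC optimization. Related work is discussed next to the results it concerns.

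## 2 Preliminary Notions and Tools

The spaces $U,X,Z$ are real Hausdorff locally convex spaces, and their duals carry the $w^*$-topology. We write $\Gamma(X)$ for the proper lower semicontinuous convex functions on $X$. The symbols $f^*$, $\partial_\eta f$ and $i_C$ stand for the conjugate, the $\eta$-subdifferential and the indicator function. The letter $c$ denotes absolute constants that may change from line to line.

We identify $a=(x^*,r)\in\mathcal A:=X^*\times\mathbb R$ with the affine function $a(x)=\langle x^*,x\rangle-r$. Thus $\operatorname{epi}h^*$ is the set of continuous affine minorants of $h$.

A *test set* is a nonempty weakly compact convex set $Q\subset X$. We put $\|a\|_Q:=\max_{x\in Q}|a(x)|$. This seminorm is the support function of the weakly compact absolutely convex hull of $Q\times\{-1\}$. The Mackey–Arens theorem therefore has two consequences:

- every $\|\cdot\|_Q$-continuous linear form on $\mathcal A$ is $w^*$-continuous;
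- every convex subset of $\mathcal A$ is $\|\cdot\|_Q$-dense in its $w^*$-closure.

Let $n\ge1$ and $\Delta>0$. A nonempty set $B\subset\mathcal A$ has *size $(n,\Delta)$ on $Q$* if $\{a|_Q:a\in B\}$ has affine dimension at most $n$ and $\|\cdot\|_Q$-diameter at most $\Delta$. If $Q$ is the convex hull of $n$ points, every nonempty $w^*$-bounded set has size $(n,\Delta)$ on $Q$ for some $\Delta$.

A *polynomial* on a locally convex space is a polynomial in finitely many continuous linear forms. A *polynomial map* of degree at most $d$ is a finite sum

$$\Phi(a)=\sum_j\lambda_j(a)v_j,$$

where the $v_j$ are vectors and the $\lambda_j$ are polynomials of total degree at most $d$. We call $(\lambda_j)$ a *partition of unity on $B$* if $\sum_j\lambda_j\equiv1$ and each $\lambda_j$ is nonnegative on $B$. If, in addition, all $v_j$ belong to a convex set $\mathcal C$, we call $\Phi$ a *polynomial rule from $B$ to $\mathcal C$*. In that case $\Phi(B)\subset\mathcal C$.

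Let $G$ be a standard Gaussian vector in Euclidean $\mathbb R^n$. For a linear map $R$ from $\mathbb R^n$ into an $n$-dimensional normed space $V$, put $\gamma(R):=(\mathbb E\|RG\|^2)^{1/2}$. We shall use the following classical facts.

**(F1)** (Favard; see [6, Chapter 7]) A smooth real $2\pi$-periodic function $f$ is within uniform distance $\frac\pi2D^{-r}\|f^{(r)}\|_\infty$ of a trigonometric polynomial of degree less than $D$, for all integers $D,r\ge1$.

**(F2)** (Lewis; see [18, Chapter 3]) For every norm $\alpha$ on the linear maps $\mathbb R^n\to V$, there is an isomorphism $T$ with $\alpha(T)=1$ and $\operatorname{tr}(T^{-1}R)\le n\alpha(R)$ for all $R$.

**(F3)** (Figiel–Tomczak-Jaegermann, Pisier; see [18, Chapters 2 and 3]) If $A:V\to\mathbb R^n$ is linear and $\operatorname{tr}(AR)\le\gamma(R)$ for all $R$, then $A^*:\mathbb R^n\to V^*$ satisfies $\gamma(A^*)\le c\log(2n)$.

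**(F4)** (Gaussian concentration; see [15]) For $s\ge0$, one has $\mathbb P(\|RG\|>\gamma(R)+s\|R\|)\le e^{-s^2/2}$.

## 3 Polynomial Estimators on Convex Sets

In this section $(V,\|\cdot\|)$ is a normed space of dimension $n\ge1$, and $K\subset V$ is a nonempty compact convex set of diameter at most $1$. Let $p$ be the least integer with $p\ge4$ and $2^p\ge n$. Then $\frac12\log(2n)\le p\le6\log(2n)$.

An *estimator of degree at most $d$* is a finite family $(\lambda_j,v_j)$, where $v_j\in V$ and $(\lambda_j)$ is a partition of unity on $K$ of degree at most $d$. For $z\in K$, we view it as a random vector equal to $v_j$ with probability $\lambda_j(z)$, and we write $\mathbb P_z$ and $\mathbb E_z$ accordingly. Estimators can be drawn in succession, each chosen according to the earlier outcomes. The joint probabilities are then products of polynomials, so the degrees add.

For $\phi$ in the unit sphere $\Sigma$ of $V^*$, let

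$$\ell_\phi(v):=\max_{z\in K}\langle\phi,z\rangle-\langle\phi,v\rangle .$$

Then $0\le\ell_\phi\le1$ on $K$. With $s(t):=\operatorname{sign}(t)|t|^{1/2}$, define a metric on $V$ by

$$\rho(v,v'):=\max_{\phi\in\Sigma}|s(\ell_\phi(v))-s(\ell_\phi(v'))| .$$

This extends to all of $V$, and to arbitrary norms, the form of Dubiner's metric [10] used by Dai and Prymak [4]. We have $\rho\le1$ on $K\times K$. Since $\operatorname{dist}(v,K)=\max\{0,\max_\phi(-\ell_\phi(v))\}$, we also have

$$\operatorname{dist}(v,K)\le\rho(v,z)^2,\qquad v\in V,\ z\in K. \tag{3.1}$$

A centre $y\in V$ and a radius $w\in(0,1]$ determine a *local norm* $N$ on $V$:

$$\omega_\phi:=|\ell_\phi(y)|^{1/2}+w,\qquad N(v):=\max_{\phi\in\Sigma}\frac{|\langle\phi,v\rangle|}{w\,\omega_\phi}. \tag{3.2}$$

**Lemma 1** *Let $N$ be given by (3.2), and let $v,v'\in V$. Then:*

(i) $N(v-y)\le2\max\{1,\rho(y,v)/w\}^2$;

(ii) *if $N(v-v')\le\nu\le4$, then $\rho(v,v')\le6\sqrt\nu\,(w+\rho(y,v'))$.*

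*Proof* For real $a,b$, put $\Delta_s:=|s(a)-s(b)|$ and $m:=|a|^{1/2}+|b|^{1/2}$. Considering equal and opposite signs separately gives

$$\Delta_s\le m\le 2|a|^{1/2}+\Delta_s,\qquad \tfrac12m\Delta_s\le|a-b|\le m\Delta_s.$$

For (i), take $a=\ell_\phi(y)$, $b=\ell_\phi(v)$ and $t=\max\{1,\rho(y,v)/w\}$. Then $|a-b|\le tw(2|a|^{1/2}+tw)\le2t^2w\omega_\phi$.

For (ii), take $a=\ell_\phi(v')$, $b=\ell_\phi(v)$ and $A=w+\rho(y,v')$. As $\omega_\phi\le m+A$, we get $m\Delta_s/2\le\nu A(m+A)$. Hence $\Delta_s^2\le2\nu A\Delta_s+2\nu A^2$, and so $\Delta_s\le(2\nu+\sqrt{2\nu})A\le6\sqrt\nu A$. □

The next lemma approximates an oscillation near an endpoint while keeping the modulus at most one. Approximations of this kind are used for spectral amplification in [16].

**Lemma 2** *Let $a\in(0,1]$, $\tau\in\mathbb R$, and let $m\ge\max\{1,30|\tau|a\}$ be an integer. There is a complex polynomial $q$ of degree at most $5m/\sqrt a$ such that $|q|\le1$ on $[0,1]$ and $|q(t)-e^{\mathrm i\tau t}|\le9e^{-m}$ on $[0,a]$.*

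*Proof* Put $\mu:=m/(e^2a)$, so that $|\tau|\le\mu/4$, and let

$$E(t):=e^{\mathrm i\tau t}e^{-\mu t}\sum_{j<m}\frac{(\mu t)^j}{j!}.$$

For $t\ge0$ we have $|E(t)|\le1$. On $[0,a]$ we have $|E(t)-e^{\mathrm i\tau t}|\le(\mu a)^m/m!\le e^{-m}$.

For complex $t$, the sum has modulus at most $2^me^{\mu|t|/2}$. Therefore

$$|E(t)|\le2^m\exp\!\big(\mu(\tfrac34|t|-\operatorname{Re}t)\big).$$

If $t=\sin^2\theta$ and $|\operatorname{Im}\theta|\le\sqrt a$, then

$$\tfrac34|t|-\operatorname{Re}t\le\tfrac74(\operatorname{Im}\sin\theta)^2\le\tfrac74\sinh^2\sqrt a\le3a.$$

Thus $f(\theta):=E(\sin^2\theta)$ is bounded by $e^{2m}$ on this strip. Cauchy's estimate gives $|f^{(3m)}|\le e^{2m}(3m/\sqrt a)^{3m}$ on $\mathbb R$.

Apply (F1) to the real and imaginary parts of $f$, with $r=3m$ and $D=\lceil3em/\sqrt a\rceil$. This gives a trigonometric polynomial within $4e^{-m}$ of $f$. Averaging over the symmetries $\theta\mapsto-\theta$ and $\theta\mapsto\theta+\pi$ turns it into a polynomial in $\sin^2\theta$ of degree at most $5m/\sqrt a$. Divide this polynomial by $1+4e^{-m}$ to obtain $q$. □

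**Lemma 3** *For every norm $N$ on $V$ there is an isomorphism $T:\mathbb R^n\to V$ such that, with $\tilde T:=(T^{-1})^*$ and for all $t\ge1$,*

$$\mathbb P\big(N(TG)>t\big)\le e^{-pt^2/2},\qquad \mathbb P\big(N^*(\tilde TG)>c\,npt\big)\le e^{-pt^2/2}.$$

*Here $N^*$ is the dual norm.*

*Proof* Equip $V$ with $N$, and apply (F2) to $\alpha(R):=\gamma(R)+\sqrt p\,\|R\|$. The first estimate follows from $\alpha(T)=1$ and (F4) with $s=t\sqrt p$.

By the Hahn–Banach theorem, $T^{-1}=A_1+A_2$, where

$$\operatorname{tr}(A_1R)\le n\gamma(R),\qquad \operatorname{tr}(A_2R)\le n\sqrt p\,\|R\|\qquad\text{for all }R.$$

By (F3), $\gamma(A_1^*)\le c\,np$. The nuclear norm of $A_2$ is at most $n\sqrt p$. Since $\gamma$ equals the operator norm on maps of rank one, it follows that $\gamma(A_2^*)\le n\sqrt p$. Hence $\gamma(\tilde T)\le c\,np$.

Testing (F2) on maps of rank one gives $\|\tilde T\|\le n(1+\sqrt p)$. The second estimate now follows from (F4), again with $s=t\sqrt p$. □

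We now construct an estimator that is accurate and almost unbiased near a given centre. Recovering a vector from a linear phase by a Fourier transform is the idea of Jordan's gradient algorithm [13]. Using (F3) to control a Gaussian and its Fourier transform together goes back to Banaszczyk [1].

**Lemma 4** *For each $\kappa\in(0,1)$ there is $C_\kappa\ge1$, depending only on $\kappa$, with the following property. Let $y\in V$ and $w\in(0,1]$, and let $N$ be given by (3.2). There is an estimator $\xi$ of degree at most $C_\kappa np/w$, all of whose values satisfy $N(\xi-y)\le3$, such that*

$$\mathbb P_z\big(N(\xi-z)>\kappa\big)\le\kappa^p,\qquad N(\mathbb E_z\xi-z)\le\kappa^p$$

*for every $z\in W:=\{z\in K:\rho(y,z)\le w\}$.*

*Proof* Put $\eta:=\kappa^p/100$. Choose $t\ge1$, depending only on $\kappa$, with $e^{-t^2/2}\le(\kappa/100)^2$. Then $e^{-pt^2/2}\le\eta^2$. Take $T$ and $c$ from Lemma 3, and set

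$$\sigma:=\kappa/t,\qquad\Theta:=\{\theta\in\mathbb R^n:N^*(\tilde T\theta)\le c\,npt\},\qquad a_\phi:=\min\{1,\omega_\phi^2\}.$$

For $z\in W$ we have $N(z-y)\le2$ and $0\le\ell_\phi(z)\le a_\phi$. Also $w\le\sqrt{a_\phi}\le\omega_\phi$.

*Step 1: polynomial phases.* Fix $\theta\in\Theta$. The unit ball of $N^*$ is the convex hull of the compact set $\{\pm\phi/(w\omega_\phi):\phi\in\Sigma\}$. By Carathéodory's theorem,

$$\tilde T\theta/\sigma=\sum_{j=0}^n\tau_j\phi_j,\qquad \phi_j\in\Sigma,\qquad\sum_j|\tau_j|\,\omega_{\phi_j}\le\frac{c\,npt}{\sigma w}.$$

Consequently $\langle\tilde T\theta,z-y\rangle/\sigma=\sum_j\tau_j(\ell_{\phi_j}(y)-\ell_{\phi_j}(z))$.

Apply Lemma 2 with the parameters $a_{\phi_j}$, $-\tau_j$ and

$$m_j:=\big\lceil30|\tau_j|a_{\phi_j}+\log(18(n+1)/\eta)\big\rceil .$$

Compose the resulting polynomials with the $\ell_{\phi_j}$, and multiply them together and by the constant $\exp(\mathrm i\sum_j\tau_j\ell_{\phi_j}(y))$. The product $q_\theta$ satisfies

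$$|q_\theta|\le1\ \text{ on }K,\qquad\big|q_\theta(z)-e^{\mathrm i\langle\tilde T\theta,z-y\rangle/\sigma}\big|\le\eta\ \text{ on }W. \tag{3.3}$$

Its degree is at most

$$150\sum_j|\tau_j|\,\omega_{\phi_j}+\frac{5(n+1)}w\Big(1+\log\frac{18(n+1)}\eta\Big)\le\frac{C_\kappa np}{2w}$$

for a suitable $C_\kappa$. The second inequality in (3.3) in fact holds with $\eta/2$, so the same polynomial works for all nearby $\theta$. Since $\Theta$ is compact, we may take $\theta\mapsto q_\theta$ constant on the cells of a finite Borel partition of $\Theta$.

*Step 2: Fourier transform.* Let $\psi$ be the square root of the density of $G$, and define

$$\psi_z(\theta):=\psi(\theta)e^{\mathrm i\langle\tilde T\theta,z-y\rangle/\sigma},\qquad\Psi_z(\theta):=\mathbf 1_\Theta(\theta)\psi(\theta)q_\theta(z).$$

By (3.3) and Lemma 3, $\|\Psi_z\|_2\le1$ for $z\in K$, and $\|\Psi_z-\psi_z\|_2\le2\eta$ for $z\in W$. Let a hat denote the unitary Fourier transform. Then $|\hat\Psi_z|^2$ has integral at most one for $z\in K$, and

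$$\big\||\hat\Psi_z|^2-|\hat\psi_z|^2\big\|_1\le4\eta,\qquad z\in W. \tag{3.4}$$

The function $|\hat\psi_z|^2$ is the density of $T^{-1}(z-y)/\sigma+G/2$.

Choose a Borel map $J$ from $V$ to a finite subset of the ball $\{v:N(v-y)\le3\}$, with $N(Jv-v)\le\eta$ on that ball. Draw $x\in\mathbb R^n$ from the subprobability density $|\hat\Psi_z|^2$ and put $\xi:=J(y+\sigma Tx)$. With the remaining probability put $\xi:=y$. The function $\hat\Psi_z$ is a finite combination of fixed $L^2$ functions with coefficients $q_\theta(z)$. Hence $\xi$ is an estimator of degree at most $C_\kappa np/w$.

*Step 3: error.* Let $z\in W$ and $\xi^\circ:=J(z+\sigma TG/2)$. The event $\{N(\sigma TG/2)\le\kappa/2\}$ is symmetric in $G$ and has probability at least $1-\eta$. On it, $J$ moves its argument by at most $\eta$. Off it, $N(\xi^\circ-z)\le5$. Therefore

$$\mathbb P(N(\xi^\circ-z)>\kappa)\le\eta,\qquad N(\mathbb E\xi^\circ-z)\le6\eta .$$

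By (3.4), the laws of $\xi$ and $\xi^\circ$ differ by at most $8\eta$ in the $\ell^1$-norm. Both are supported within $N$-distance $3$ of $y$. The two quantities in the statement are thus at most $9\eta$ and $30\eta$. □

We next remove the bias exactly and make the estimator accurate on all of $K$. The proof passes from coarse scales to fine ones, as in phase estimation [14].

**Proposition 1** *There is an absolute constant $c_0$ such that, for each $\delta\in(0,1]$, some estimator $\zeta$ of degree at most $c_0np/\delta$ satisfies*

$$\mathbb E_z\zeta=z,\qquad\big(\mathbb E_z\,\rho(\zeta,z)^p\big)^{1/p}\le\delta,\qquad\text{for all }z\in K.$$

*Proof* Write $\|\cdot\|_p$ for the $L^p(\mathbb P_z)$-norm. Let $\Lambda\ge64$ be an absolute constant, to be taken large. The constants $c$ in this proof do not depend on $\Lambda$. Put

$$\kappa:=\Lambda^{-4},\qquad\vartheta:=5(16/\Lambda)^p,\qquad\nu:=5(32/\Lambda)^4,\qquad c_0:=4C_\kappa .$$

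Then $\kappa^p\le\vartheta$, $n\vartheta\le\nu$ and $\kappa\le\nu\le1$.

*Correctors.* Fix $(y,w)$ and its local norm $N$. Let $b:V\to V$ be a polynomial map with $N(b(z))\le\vartheta$ on $K$. Choose an Auerbach basis $e_1,\dots,e_n$ for $N$, so that the basis vectors and the coordinate functionals all have norm one. Let $b_j$ be the coordinates of $b$, and let $\beta$ take the value $\pm n\vartheta e_j$ with probability $(1\pm b_j(z)/\vartheta)/(2n)$. This *corrector* is an estimator of degree at most $\deg b$, and

$$\mathbb E_z\beta=b(z),\qquad N(\beta)\le\nu .$$

Let $\xi$ be given by Lemma 4. Since $N(\xi+\beta-y)\le4$, Lemma 1(ii) gives

$$\rho(\xi+\beta,y)\le12w. \tag{3.5}$$

Suppose that $z\in K$ and $\rho(y,z)\le w$. Outside an event of probability at most $\kappa^p$, we have $N(\xi+\beta-z)\le2\nu$. Lemma 1(ii) and (3.5) then yield

$$\|\rho(\xi+\beta,z)\|_p\le12\sqrt{2\nu}\,w+13\kappa w\le c\Lambda^{-2}w. \tag{3.6}$$

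*The case $\delta>1/\Lambda$.* Take $y\in K$ and $w=1$, so that $W=K$. Let $\beta$ be the corrector of $b(z):=z-\mathbb E_z\xi$. Then $\zeta:=\xi+\beta$ is unbiased and has degree at most $2C_\kappa np$. By (3.6), its error is at most $c\Lambda^{-2}\le\delta$ once $\Lambda$ is large.

*Passing from $8\delta$ to $\delta\le1/\Lambda$.* Draw three independent copies $\zeta_1,\zeta_2,\zeta_3$ of the estimator for $8\delta$. Put $\rho_j:=\rho(\zeta_j,z)$, so that $\|\rho_j\|_p\le8\delta$, and let $w:=\Lambda\delta$. For each possible value $y$ of $\zeta_1$, take the local norm $N$ and the estimator $\xi$ attached to $(y,w)$. Define

$$\chi_y(z):=\mathbb P_z\big(\rho(\zeta_2,y)\le w/2\big),\qquad b_y(z):=\chi_y(z)\,(z-\mathbb E_z\xi).$$

Both are polynomial in $z$.

We claim that $N(b_y(z))\le\vartheta$ on all of $K$. If $\rho(y,z)\le w$, this follows from Lemma 4. If $t:=\rho(y,z)/w>1$, Markov's inequality and Lemma 1(i) give

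$$\chi_y(z)\le\mathbb P_z(\rho_2\ge tw/2)\le\Big(\frac{16}{\Lambda t}\Big)^p,\qquad N(z-\mathbb E_z\xi)\le2t^2+3\le5t^2 .$$

The claim follows because $p\ge2$.

Given $\zeta_1=y$, draw $\xi$ and the corrector $\beta$ of $b_y$, independently of each other and of $\zeta_2,\zeta_3$. With $\Omega:=\{\rho(\zeta_1,\zeta_2)\le w/2\}$, put

$$\zeta:=\begin{cases}\xi+\beta&\text{on }\Omega,\\ \zeta_3+\beta&\text{off }\Omega.\end{cases}$$

Conditionally on $\zeta_1=y$, the mean of $\zeta$ is

$$\chi_y(z)\,\mathbb E_z\xi+(1-\chi_y(z))z+b_y(z)=z .$$

We bound the $L^p$-norm of $\rho(\zeta,z)$ on three events that cover the probability space.

- On $\Omega\cap\{\rho_1\le w\}$, it is at most $c\delta/\Lambda$, by (3.6) applied conditionally on $\zeta_1$.
- On $\Omega\cap\{\rho_1>w\}$, we have $\rho_2>w/2$, and (3.5) gives $\rho(\zeta,z)\le13\rho_1$. Since $\rho_1$ and $\rho_2$ are independent, the norm is at most $13\cdot8\delta\cdot16/\Lambda$.
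- The event $\Omega^c$ is independent of $\zeta_3$. It implies $\rho_1+\rho_2>w/2$, so $\mathbb P_z(\Omega^c)^{1/p}\le32/\Lambda$. On it, Lemma 1(ii) gives $\rho(\zeta,z)\le\rho_3+6\sqrt\nu\,(w+\rho_1+\rho_3)$. The norm is thus at most $256\delta/\Lambda+6\sqrt\nu\,(\Lambda+16)\delta\le c\delta/\Lambda$.

Hence $\|\rho(\zeta,z)\|_p\le c\delta/\Lambda\le\delta$ for large $\Lambda$.

Finally, put $d':=c_0np/(8\delta)$ and $d'':=C_\kappa np/w$. The three copies contribute at most $3d'$ to the degree, $\xi$ at most $d''$, and $\beta$ at most $d'+d''$. The total is $4d'+2d''\le c_0np/\delta$. Every $\delta\in(0,1]$ is reached from the first case in finitely many steps. □

*Remark 1* Let $f$ be $1$-Lipschitz on $(K,\rho)$, and extend it to $V$ with the same constant. The polynomial $z\mapsto\mathbb E_zf(\zeta)$ then approximates $f$ within $\delta$ on $K$. So Proposition 1 contains a Jackson inequality with constant $O(n\log(2n))$ on every compact convex set of diameter at most one. For Euclidean balls and spheres, Jackson constants linear in $n$ go back to Newman and Shapiro [17]. For general convex bodies, Dai and Prymak [4] construct polynomials localized in Dubiner's metric, with constants depending on $n$.

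## 4 Polynomial Dual Approach to Convex Inequalities

From now on, for integers $n,d\ge1$, we write

$$\varepsilon(n,d):=100\,c_0^2\left(\frac{n\log(2n)}d\right)^2 .$$

**Lemma 5** *Let $B\subset\mathcal A$ have size $(n,\Delta)$ on a test set $Q$, and let $d\ge1$. There are a partition of unity $(\lambda_j)$ on $B$ of degree at most $d$ and points $b_j\in\operatorname{co}B$ such that*

$$\Big\|\sum_j\lambda_j(a)b_j-a\Big\|_Q\le\tfrac12\Delta\,\varepsilon(n,d),\qquad\text{for all }a\in B.$$

*Proof* Fix $a_0\in B$. Let $V$ be the span of $\{(a-a_0)|_Q:a\in B\}$, with the norm $\|\cdot\|_Q/\Delta$, and let $K$ be the closed convex hull of this set. If $V=\{0\}$, the single point $a_0$ with weight $1$ suffices. Otherwise we may assume $\dim V=n$, since $\varepsilon(n,d)$ increases with $n$. If $d<c_0np$, then $\varepsilon(n,d)>2$, and $a_0$ again suffices.

If $d\ge c_0np$, apply Proposition 1 with $\delta=c_0np/d$. Let $\tilde\lambda_j$ be the weights of $\zeta$, and let $y_j$ be a point of $K$ nearest to its $j$th value. Unbiasedness and (3.1) give, for $z\in K$,

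$$\Big\|\sum_j\tilde\lambda_j(z)y_j-z\Big\|\le\mathbb E_z\operatorname{dist}(\zeta,K)\le\delta^2\le0.36\,\varepsilon(n,d).$$

By the Hahn–Banach theorem, there is a continuous linear projection $P$ of the normed space $\{a|_Q:a\in\mathcal A\}$ onto $V$. The coordinates of $a\mapsto P(a|_Q)$ are $w^*$-continuous (Section 2). Hence the functions $\lambda_j(a):=\tilde\lambda_j\big(P((a-a_0)|_Q)\big)$ form a partition of unity on $B$ of degree at most $d$. It remains to choose $b_j\in\operatorname{co}B$ with $(b_j-a_0)|_Q$ sufficiently close to $y_j$. □

Let $\pi:U^*\times X^*\times\mathbb R\to\mathcal A$ be the projection $\pi(u^*,x^*,r):=(x^*,r)$. We can now state the main result.

**Theorem 1** *Let $F\in\Gamma(U\times X)$ with $\operatorname{dom}F(0,\cdot)\neq\emptyset$, and let $h\in\Gamma(X)$. The three assertions below are equivalent.*

(a) *$F(0,x)\ge h(x)$ for all $x\in X$.*

(b) *Whenever $B\subset\operatorname{epi}h^*$ has size $(n,\Delta)$ on a test set $Q$, and $d\ge1$, there is a polynomial rule $\Phi$ from $B$ to $\operatorname{epi}F^*$, of degree at most $d$, such that*

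$$\|\pi\Phi(a)-a\|_Q\le\Delta\,\varepsilon(n,d),\qquad\text{for all }a\in B. \tag{4.1}$$

(c) *There is a net of polynomial maps $\Phi_i:\mathcal A\to U^*\times X^*\times\mathbb R$ such that, for every nonempty $w^*$-bounded $B\subset\operatorname{epi}h^*$, one has $\Phi_i(B)\subset\operatorname{epi}F^*$ eventually, and*

$$\sup_{a\in B}|(\pi\Phi_i(a))(x)-a(x)|\to0,\qquad\text{for all }x\in X.$$

*Proof* [(a) ⇒ (b)] Take $\lambda_j$ and $b_j$ from Lemma 5. By (1.1), the convex set $\operatorname{epi}h^*$ lies in the $w^*$-closure of the convex set $\pi(\operatorname{epi}F^*)$. By the density property in Section 2, for any $\eta>0$ there are $v_j\in\operatorname{epi}F^*$ with

$$\|\pi v_j-b_j\|_Q\le\eta. \tag{4.2}$$

If $\eta\le\Delta\varepsilon(n,d)/2$, the rule $\Phi:=\sum_j\lambda_jv_j$ satisfies (4.1).

[(b) ⇒ (c)] Consider the triples $i=(B,M,m)$, where $B\subset\operatorname{epi}h^*$ is nonempty and $w^*$-bounded, $M\subset X$ is nonempty and finite, and $m\ge1$. Direct them by inclusion in the first two entries and by size in the third. The set $B$ has size $(|M|,\Delta)$ on $\operatorname{co}M$ for some $\Delta$. Let $\Phi_i$ be given by (b), with $d$ so large that the error is at most $1/m$. This net satisfies (c).

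[(c) ⇒ (a)] The Young–Fenchel inequality gives $\pi v\le F(0,\cdot)$ for every $v\in\operatorname{epi}F^*$. Taking $B=\{a\}$ and passing to the limit shows that $a\le F(0,\cdot)$ for each $a\in\operatorname{epi}h^*$. The supremum of these functions is $h$. □

Evaluating a tail of the net in (c) at $(x^*,h^*(x^*))$ gives back (1.1). Existence of polynomial rules without a rate could also be obtained from continuous partitions of unity and the Weierstrass theorem. The main content of Theorem 1 is the bound (4.1). Neither that bound nor the weights $\lambda_j$ depend on $F$ or $U$.

*Remark 2* The theorem also applies under the biconjugacy condition of Dinh, López and Volle [8]. Suppose that $F$, not necessarily convex, has a continuous affine minorant, that $\operatorname{dom}F(0,\cdot)\ne\emptyset$, and that $F^{**}(0,\cdot)=(F(0,\cdot))^{**}$. Then (a) is equivalent to $F^{**}(0,\cdot)\ge h$. Since $F^{***}=F^*$, Theorem 1 applied to $F^{**}$ shows that (a), (b) and (c) remain equivalent.

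*Remark 3* The maps in (c) cannot be required to send all of $\operatorname{epi}h^*$ into $\operatorname{epi}F^*$. Take $U=X=\mathbb R$, let $F$ be the support function of $\{(u^*,x^*):u^*\ge e^{|x^*|}\}$, and let $h=F(0,\cdot)=i_{\{0\}}$. Then $\operatorname{epi}h^*$ contains the line $\mathbb R\times\{0\}$. Every polynomial map of this line into $\operatorname{epi}F^*$ has constant $x^*$-component.

We now show that (4.1) is nearly optimal, even for continuous sublinear data. The reduction to Gegenbauer polynomials is standard for the sphere; see [5, 11].

**Proposition 2** *Let $n\ge2$, and let $\mathbb S$ and $Q$ be the Euclidean unit sphere and unit ball of $X=\mathbb R^n$. Let $U=C(\mathbb S)$ and*

$$F(u,x):=\max_{s\in\mathbb S}\{u(s)+\langle s,x\rangle\},\qquad h(x):=|x|,\qquad B:=\mathbb S\times\{0\}.$$

*Then $F(0,\cdot)=h$, and $B\subset\operatorname{epi}h^*$ has size $(n,2)$ on $Q$. Every polynomial map $\Phi$ of degree at most $d$ with $\Phi(B)\subset\operatorname{epi}F^*$ satisfies*

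$$\sup_{a\in B}\|\pi\Phi(a)-a\|_Q\ge\frac{(n-1)^2}{2(d+n+2)^2}.$$

*Proof* Only the last assertion needs proof. Denote the supremum by $\epsilon$. The conjugate $F^*$ is the indicator of the set of pairs $(\mu,\int s\,d\mu)$, where $\mu$ is a probability measure on $\mathbb S$. So the first component of $\Phi(z,0)$ is a probability measure $\mu_z=\sum_{|\alpha|\le d}z^\alpha\mu_\alpha$ with

$$\int(1-\langle z,s\rangle)\,d\mu_z(s)\le\epsilon,\qquad z\in\mathbb S. \tag{4.3}$$

Let $P(z,s)$ be the density of $\mu_z$ with respect to $\sum_\alpha|\mu_\alpha|$, chosen polynomial in $z$. Using a countable dense set of $z$, we see that $P(\cdot,s)\ge0$ on $\mathbb S$ for almost every $s$. Integrate (4.3) over $z$ and apply Fubini's theorem. We find $s$ such that $P(\cdot,s)$ is nonnegative and nonzero on $\mathbb S$, and

$$\int_{\mathbb S}P(z,s)(1-\epsilon-\langle z,s\rangle)\,dz\le0.$$

Averaging over the orthogonal maps that fix $s$ gives a nonzero polynomial $R\ge0$ on $[-1,1]$, of degree at most $d$, with

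$$\int_{-1}^1R(t)(1-\epsilon-t)(1-t^2)^{(n-3)/2}\,dt\le0 .$$

Gauss quadrature with $m:=\lceil d/2\rceil+1$ nodes is exact for this integral. Hence $\epsilon\ge1-t_0$, where $t_0$ is the largest zero of the orthogonal polynomial $q$ of degree $m$ for this weight. This polynomial satisfies

$$(1-t^2)q''-(n-1)tq'+Lq=0,\qquad L:=m(m+n-2).$$

On $(t_0,1]$, the function $v:=q'/q$ decreases from $+\infty$ to $L/(n-1)$. In particular, $q''/q=v'+v^2\le v^2$ there. At the point $t$ where $v(t)=2L/(n-1)$, the differential equation gives

$$\frac{8L(1-t)}{(n-1)^2}\ge2t-1 .$$

Therefore

$$\epsilon\ge1-t\ge\frac{(n-1)^2}{8L+2(n-1)^2}\ge\frac{(n-1)^2}{2(2m+n-1)^2}.$$

Since $2m\le d+3$, the result follows. □

For $d\ge n\ge2$, this lower bound is at least $n^2/(72d^2)$. For $n\ge2$ and $0<\varepsilon\le1/256$, the worst-case degree needed for error $\Delta\varepsilon$ therefore lies between $n/(8\sqrt\varepsilon)$ and $c\,n\log(2n)/\sqrt\varepsilon$.

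Polynomial dependence on a parameter has been studied for strictly feasible linear matrix inequalities [3] and for adaptive optimization [2]. The order $n^2/d^2$ appears for the sphere in the work of Fang and Fawzi [11], which uses rotation invariance. The nearest quantitative result we know in the literature for arbitrary convex bodies is the de Finetti theorem of Zeiss, Koßmann, Schwonnek and Plávala [20]. It has order $d^{-1/2}$, with a constant depending on the bodies. Its dual certificates are built from products of nonnegative affine functions, so it concerns a more restrictive hierarchy than ours.

## 5 Polynomial Transcription of $f+g+k\circ\mathcal H\ge h$

Let $f,g\in\Gamma(X)$, $k\in\Gamma(Z)$ and $\mathcal H:X\to Z$, and put $\varphi:=f+g+k\circ\mathcal H$. As in [7, Theorem 2], assume that

$$z^*\circ\mathcal H\in\Gamma(X)\ \text{ for all }z^*\in\operatorname{dom}k^*,\qquad\operatorname{dom}\varphi\ne\emptyset. \tag{5.1}$$

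Let $\mathcal C$ be the set of all $v=(x_1^*,x_2^*,x_3^*,z^*,r)\in(X^*)^3\times Z^*\times\mathbb R$ such that

$$f^*(x_1^*)+g^*(x_2^*)+(z^*\circ\mathcal H)^*(x_3^*)+k^*(z^*)\le r .$$

In the remaining sections, $\pi v:=(x_1^*+x_2^*+x_3^*,r)$.

**Theorem 2** *Under (5.1), the set $\mathcal C$ is convex, and for every $h\in\Gamma(X)$ the two assertions below are equivalent.*

(a) *$f+g+k\circ\mathcal H\ge h$ on $X$.*

(b) *Whenever $B\subset\operatorname{epi}h^*$ has size $(n,\Delta)$ on a test set $Q$, and $d\ge1$, some polynomial rule from $B$ to $\mathcal C$ of degree at most $d$ satisfies (4.1).*

*Proof* With $U:=X\times X\times Z$, define

$$F((u_1,u_2,z),x):=f(x+u_1)+g(x+u_2)+k(\mathcal H(x)+z).$$

The last term is the supremum of $(z^*\circ\mathcal H)(x)+\langle z^*,z\rangle-k^*(z^*)$ over $z^*\in\operatorname{dom}k^*$. So (5.1) gives $F\in\Gamma(U\times X)$, with $F(0,\cdot)=\varphi$ proper. A change of variables yields

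$$F^*((x_1^*,x_2^*,z^*),x^*)=f^*(x_1^*)+g^*(x_2^*)+k^*(z^*)+(z^*\circ\mathcal H)^*(x^*-x_1^*-x_2^*).$$

The linear substitution $x_3^*=x^*-x_1^*-x_2^*$ identifies $\operatorname{epi}F^*$ with $\mathcal C$, and Theorem 1 applies. □

## 6 Subdifferential of $f+g+k\circ\mathcal H$

By [7, Theorem 3], each subgradient of $\varphi$ is a limit of sums of approximate subgradients. The summands can be chosen polynomially, and the degree does not depend on the tolerance $\eta$.

**Theorem 3** *Assume (5.1). Let $\bar x\in\operatorname{dom}\varphi$, let $Q$ be a test set containing $0$, and let $D\subset\partial\varphi(\bar x)$ be such that $D\times\{0\}$ has size $(n,\Delta)$ on $Q$. For every $d\ge1$ and $\eta>0$, there is a polynomial map $x^*\mapsto(x_1^*,x_2^*,x_3^*,z^*)$ of degree at most $d$ such that, for all $x^*\in D$,*

$$x_1^*\in\partial_\eta f(\bar x),\quad x_2^*\in\partial_\eta g(\bar x),\quad z^*\in\partial_\eta k(\mathcal H(\bar x)),\quad x_3^*\in\partial_\eta(z^*\circ\mathcal H)(\bar x),$$

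*and*

$$\max_{x\in Q}|\langle x_1^*+x_2^*+x_3^*-x^*,x\rangle|\le\Delta\,\varepsilon(n,d)+\eta .$$

*Proof* The affine functions $a_{x^*}:=\varphi(\bar x)+\langle x^*,\cdot-\bar x\rangle$, $x^*\in D$, form a set $B\subset\operatorname{epi}\varphi^*$ of size $(n,\Delta)$ on $\bar x+Q$. Apply Theorem 2 with $h=\varphi$, choosing the points $v_j$ so that (4.2) holds for the given $\eta$. Write

$$v=(x_1^*,x_2^*,x_3^*,z^*,r):=\Phi(a_{x^*}).$$

Every element of $\operatorname{co}B$ takes the value $\varphi(\bar x)$ at $\bar x$, so $|(\pi v)(\bar x)-\varphi(\bar x)|\le\eta$.

Consider the Young–Fenchel gaps of $f$, $g$ and $z^*\circ\mathcal H$ at $\bar x$, and of $k$ at $\mathcal H(\bar x)$, for the corresponding components of $v$. These four gaps are nonnegative. Since $v\in\mathcal C$, their sum is at most $\varphi(\bar x)-(\pi v)(\bar x)\le\eta$. This proves the four inclusions. The last estimate follows by subtracting the values of $\pi v-a_{x^*}$ at $\bar x+x$ and at $\bar x$. □

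## 7 DC Optimization with Convex Constraints Without CQ's

Consider the problem

$$(\mathrm{DC})\qquad\text{minimize } f(x)-h(x)\quad\text{s.t. }x\in C,\ \mathcal H(x)\in-S,$$

with feasible set $A:=C\cap\mathcal H^{-1}(-S)$. We make the following assumptions:

- $f\in\Gamma(X)$, $C$ is weakly compact and convex, and $A\cap\operatorname{dom}f\ne\emptyset$;
- $S\subset Z$ is a closed convex cone with positive dual cone $S^+$, and $z^*\circ\mathcal H\in\Gamma(X)$ for all $z^*\in S^+$;
- $h=\sup_{a\in B}a$, where $B\subset\mathcal A$ has size $(n,\Delta)$ on $C$.

Then $h$ belongs to $\Gamma(X)$ and is bounded on $C$, and $\inf(\mathrm{DC})$ is finite. Let $\mathcal M_d$ be the convex cone of polynomial maps $z^*(\cdot):\mathcal A\to Z^*$ of degree at most $d$ that send $B$ into $S^+$.

**Proposition 3** (Farkas lemma with a polynomial multiplier) *Under the assumptions of this section, the two assertions below are equivalent.*

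(a) *$f\ge h$ on $A$.*

(b) *For each $d\ge1$ there is $z^*(\cdot)\in\mathcal M_d$ such that*

$$f(x)+\langle z^*(a),\mathcal H(x)\rangle\ge a(x)-\Delta\,\varepsilon(n,d),\qquad\text{for all }x\in C,\ a\in B.$$

*Proof* [(a) ⇒ (b)] Apply Theorem 2 with $g=i_C$, $k=i_{-S}$ and $Q=C$. Here $k^*=i_{S^+}$. Hence every $v\in\mathcal C$ has $z^*\in S^+$ and satisfies $\pi v\le f+z^*\circ\mathcal H$ on $C$. The $z^*$-component of the rule $\Phi$ has the required property.

[(b) ⇒ (a)] For $x\in A$, the multiplier term is nonpositive. Let $d\to\infty$ and take the supremum over $a\in B$. □

This leads to the concave maximization problems

$$(\mathrm D_d)\qquad\sup_{z^*(\cdot)\in\mathcal M_d}\ \inf_{a\in B,\ x\in C}\{f(x)-a(x)+\langle z^*(a),\mathcal H(x)\rangle\}.$$

**Corollary 1** (Duality theorem for (DC)) *Under the assumptions of this section, for every $d\ge1$,*

$$0\le\inf(\mathrm{DC})-\sup(\mathrm D_d)\le\Delta\,\varepsilon(n,d).$$

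*Proof* The first inequality follows by restricting the inner infimum to $x\in A$. For the second, apply Proposition 3 to $f-\inf(\mathrm{DC})$. □

The Farkas lemma in [7, Theorem 4] needs neither compactness of $C$ nor finite size of $B$, but it uses one net for each slope of $h$. Under these two additional assumptions, Corollary 1 replaces all those nets by one concave problem for each degree. The resulting bound on the duality gap does not depend on $f$, $\mathcal H$ or $S$.

## References

1. Banaszczyk, W.: Inequalities for convex bodies and polar reciprocal lattices in $\mathbb R^n$ II: application of $K$-convexity. *Discrete Comput. Geom.* **16**, 305–311 (1996)
2. Bertsimas, D., Iancu, D.A., Parrilo, P.A.: A hierarchy of near-optimal policies for multistage adaptive optimization. *IEEE Trans. Automat. Control* **56**, 2809–2824 (2011)
3. Bliman, P.-A.: An existence result for polynomial solutions of parameter-dependent LMIs. *Systems Control Lett.* **51**, 165–169 (2004)
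4. Dai, F., Prymak, A.: Optimal polynomial meshes exist on any multivariate convex domain. arXiv:2205.14111
5. de Klerk, E., Laurent, M.: Convergence analysis of a Lasserre hierarchy of upper bounds for polynomial minimization on the sphere. *Math. Program.* **193**, 665–685 (2022)
6. DeVore, R.A., Lorentz, G.G.: *Constructive Approximation*. Springer, Berlin (1993)
7. Dinh, N., Goberna, M.A., López, M.A., Volle, M.: Convex inequalities without constraint qualification nor closedness condition, and their applications in optimization. *Set-Valued Var. Anal.* **18**, 423–445 (2010)
8. Dinh, N., López, M.A., Volle, M.: Functional inequalities in the absence of convexity and lower semicontinuity with applications to optimization. *SIAM J. Optim.* **20**, 2540–2559 (2010)
9. Dinh, N., Vallet, G., Volle, M.: Functional inequalities and theorems of the alternative involving composite functions. *J. Glob. Optim.* **59**, 837–863 (2014)
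10. Dubiner, M.: The theory of multi-dimensional polynomial approximation. *J. Anal. Math.* **67**, 39–116 (1995)
11. Fang, K., Fawzi, H.: The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.* **190**, 331–360 (2021)
12. Jeyakumar, V., Lee, G.M., Dinh, N.: New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs. *SIAM J. Optim.* **14**, 534–547 (2003)
13. Jordan, S.P.: Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.* **95**, 050501 (2005)
14. Kimmel, S., Low, G.H., Yoder, T.J.: Robust calibration of a universal single-qubit gate set via robust phase estimation. *Phys. Rev. A* **92**, 062315 (2015)
15. Ledoux, M.: *The Concentration of Measure Phenomenon*. American Mathematical Society, Providence (2001)
16. Low, G.H., Chuang, I.L.: Hamiltonian simulation by uniform spectral amplification. arXiv:1707.05391
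17. Newman, D.J., Shapiro, H.S.: Jackson's theorem in higher dimensions. In: *On Approximation Theory*, pp. 208–219. Birkhäuser, Basel (1964)
18. Pisier, G.: *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, Cambridge (1989)
19. Thibault, L.: Sequential convex subdifferential calculus and sequential Lagrange multipliers. *SIAM J. Control Optim.* **35**, 1434–1444 (1997)
20. Zeiss, J.A., Koßmann, G., Schwonnek, R., Plávala, M.: Finite de Finetti for convex bodies and polynomial optimization. arXiv:2601.15184
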